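# Bounding the Radius of Robust Feasibility of Uncertain Linear Conic Programs via a Nearest Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goberna, Jeyakumar and Li bounded the radius of robust feasibility of a linear conic program under ball uncertainty, from below and from above, by multiples of the distance from the origin to an epigraphical set. We give a short proof of their theorem, with the same hypotheses and constants. Both bounds come from the point of that set nearest to the origin. The upper bound is the Cauchy–Schwarz inequality, and the lower bound follows by turning this point into explicit robust feasible solutions. The argument also shows that the lower bound is exact for a suitable base of the dual cone.

## 1 Introduction

This paper concerns the linear conic program

$$
(P)\qquad \min_{x\in\mathbb R^n}\ c^Tx\quad\text{s.t.}\quad Ax+b\in -K,
$$

with data $c\in\mathbb R^n$, $A=[a_1\mid\dots\mid a_m]^T\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. The cone $\{0_m\}\ne K\subsetneq\mathbb R^m$ is closed, convex and pointed, and has nonempty interior. Semidefinite programs (SDPs), second-order cone programs (SOCPs) and linear programs (LPs) all have this form.

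**(Uncertainty sets)** Each row $(a_i,b_i)$ is only known to lie within Euclidean distance $\alpha\ge0$ of a nominal row $(\bar a_i,\bar b_i)$. The points that satisfy the constraint in every such scenario form the *robust feasible set*

$$
F_\alpha:=\{x\in\mathbb R^n:\ Ax+b\in-K\ \text{ whenever }\ \|(a_i,b_i)-(\bar a_i,\bar b_i)\|\le\alpha,\ i=1,\dots,m\}.
$$

The *radius of robust feasibility* (RRF) is the threshold value of $\alpha$ beyond which this set is empty.

Distance formulas for the RRF were obtained in [6] for linear semi-infinite programs and in [7] for LPs. They use a set introduced in [2] to study the distance to ill-posedness. The bounds for conic programs are the main theorem of Goberna, Jeyakumar and Li [5, Theorem 3.1]. Bounds of the same type for convex conic programs appear in [11], and [8] surveys the area.

The proof in [5], the only one of that theorem known to us, works with certificates of infeasibility. The existence theorem for semi-infinite systems [4, Corollary 3.1.1] first translates $F_\alpha=\emptyset$ into membership of $(0_n,1)$ in the closure of a convex cone. A lemma, proved by a case analysis on sequences and a separation argument, removes the closure at the price of a larger radius. Conic combinations are then converted into points of the epigraphical set, and conversely. Even the LP proof in the arXiv version of [7] uses the existence theorem and such a closure lemma.

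Here we work with feasible points instead, and none of these steps is needed. There are two contributions.

**(i)** We prove [5, Theorem 3.1] in full from the Cauchy–Schwarz inequality and the nearest point property of closed convex sets. The proof exhibits a robust feasible solution for every radius below the lower bound.

**(ii)** We deduce that one compact base of the dual cone, independent of the data, makes the lower bound an equality.

The ingredients are classical. Evaluating the worst case of a linear inequality over a ball is standard in robust optimization [1]. The nearest point of a convex hull is well known to give the direction of largest margin for a homogeneous linear system; see [12] and [9, Proposition 1]. Homogenization and normalized dual multipliers are familiar from the theory of condition numbers of conic systems [3]. What we add is their direct application to the RRF, with a nominal solution used to return from the homogeneous system to the original one.

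Section 2 fixes the notation and assumptions. Section 3 proves the bounds, Section 4 gives the exact formula, and Section 5 concludes.

## 2 Preliminaries and Radius of Robust Feasibility

We write $\|\cdot\|$ for the Euclidean norm, $\|\lambda\|_1=\sum_i|\lambda_i|$, and $e_{n+1}=(0_n,1)$. The dual cone of $K$ is $K^*=\{\lambda:\lambda^Tk\ge0\text{ for all }k\in K\}$. As in [5], a *compact base* of $K^*$ is a compact convex set $\mathcal B$ with $0_m\notin\mathcal B$ and $K^*=\mathbb R_+\mathcal B$.

The nominal data are denoted by $(\bar A,\bar b)$. We keep the standing assumption of [5] that the nominal problem is feasible, that is, $F_0\ne\emptyset$.

**Definition 2.1 (Radius of robust feasibility).** The RRF of $(P)$ is

$$
\rho(\bar A,\bar b):=\sup\{\alpha\ge0:F_\alpha\neq\emptyset\}.
$$

We use two textbook facts (see, e.g., [10]) and recall their proofs.

First, a nonempty closed convex set $D$ has a point $p$ of least norm, and

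$$
q^Tp\ge\|p\|^2\quad\text{for all }q\in D.\tag{1}
$$

The point exists by compactness. For (1), expand $\|p+t(q-p)\|^2-\|p\|^2\ge0$, divide by $t\in(0,1]$, and let $t\to0$.

Second, for any compact base $\mathcal B$ of $K^*$,

$$
v\in K\iff\lambda^Tv\ge0\ \text{ for all }\lambda\in\mathcal B.\tag{2}
$$

The forward implication is clear. If $v\notin K$, then (1) applied to $D=K-v$ gives a vector $p$ with $p^T(k-v)>0$ for all $k\in K$. Taking $k=0_m$ gives $p^Tv<0$, and scaling $k$ shows that $p\in K^*=\mathbb R_+\mathcal B$.

## 3 Bounds for Radius of Robust Feasibility

Fix a compact base $\mathcal B$ of $K^*$, and put

$$
M:=[\,\bar A\mid-\bar b\,],\qquad \hat x:=(-x,1)\in\mathbb R^{n+1}\quad\text{for }x\in\mathbb R^n.
$$

Then $M\hat x=-(\bar Ax+\bar b)$. We begin by evaluating the worst scenario for a given $x$.

**Lemma 3.1 (Robust feasibility of a point).** *Let $\alpha\ge0$. Then $x\in F_\alpha$ if and only if*

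$$
\lambda^TM\hat x\ \ge\ \alpha\|\lambda\|_1\|\hat x\|\quad\text{for all }\lambda\in\mathcal B.\tag{3}
$$

*Proof.* By (2), $x\in F_\alpha$ means that $\lambda^T(Ax+b)\le0$ for every $\lambda\in\mathcal B$ and every scenario. As $(a_i,b_i)$ ranges over its ball, $a_i^Tx+b_i$ ranges over the closed interval with centre $\bar a_i^Tx+\bar b_i$ and half-length $\alpha\|\hat x\|$. The rows vary independently, so the largest value of $\lambda^T(Ax+b)$ is $-\lambda^TM\hat x+\alpha\|\lambda\|_1\|\hat x\|$. ∎

**Definition 3.1 (Epigraphical set [5]).** The epigraphical set for the base $\mathcal B$ is

$$
E(\bar A,\bar b,\mathcal B):=\{M^T\lambda+\mu e_{n+1}:\ \lambda\in\mathcal B,\ \mu\ge0\}.
$$

As the sum of a compact convex set and a closed half-line, this set is closed and convex.

**Theorem 3.1 (Lower and upper bounds for the RRF [5, Theorem 3.1]).** *For every compact base $\mathcal B$ of $K^*$,*

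$$
C_1\operatorname{dist}\big(0_{n+1},E(\bar A,\bar b,\mathcal B)\big)\ \le\ \rho(\bar A,\bar b)\ \le\ C_2\operatorname{dist}\big(0_{n+1},E(\bar A,\bar b,\mathcal B)\big),
$$

*where*

$$
C_1=1\Big/\max\Big\{\Big\|\sum_{i=1}^m\lambda_iu_i\Big\|:\lambda\in\mathcal B,\ u_i\in\mathbb R^{n+1},\ \|u_i\|\le1\Big\},
\qquad
C_2=1\big/\min_{\lambda\in\mathcal B}\|\lambda\|_1 .
$$

**Remark 3.1 (The constants).** The maximum in $C_1$ equals $\max_{\lambda\in\mathcal B}\|\lambda\|_1$. This follows from the triangle inequality and the choice $u_i=\operatorname{sign}(\lambda_i)e_{n+1}$. Since $\mathcal B$ is compact and omits the origin, both constants are positive and finite, and

$$
C_1\|\lambda\|_1\le1\le C_2\|\lambda\|_1\quad\text{for all }\lambda\in\mathcal B.\tag{4}
$$

*Proof of Theorem 3.1.* Let $p$ be the point of least norm in $E:=E(\bar A,\bar b,\mathcal B)$, so that $\|p\|=\operatorname{dist}(0_{n+1},E)$.

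*Upper bound.* Write $p=M^T\lambda+\mu e_{n+1}$ with $\lambda\in\mathcal B$ and $\mu\ge0$. If $x\in F_\alpha$, then (3) and the Cauchy–Schwarz inequality give

$$
\alpha\|\lambda\|_1\|\hat x\|\ \le\ \lambda^TM\hat x\ =\ p^T\hat x-\mu\ \le\ \|p\|\,\|\hat x\|.
$$

Hence $\alpha\le C_2\|p\|$ by (4).

*Lower bound.* We may assume that $p\ne0_{n+1}$, because $\rho(\bar A,\bar b)\ge0$. Take $x_0\in F_0$ and $\epsilon>0$, and set

$$
y:=p+\epsilon\hat x_0 .
$$

Inequality (1) with $q=p+e_{n+1}\in E$ gives $p_{n+1}\ge0$. Thus $y_{n+1}>0$, and $y=y_{n+1}\hat x$ for some $x\in\mathbb R^n$.

Let $\lambda\in\mathcal B$. Then $\lambda^TMp\ge\|p\|^2$ by (1) with $q=M^T\lambda$, and $\lambda^TM\hat x_0\ge0$ by (3). Together with (4), this yields

$$
\lambda^TMy\ \ge\ \|p\|^2\ \ge\ \alpha\|\lambda\|_1\|y\|,\qquad\text{where }\ \alpha:=\frac{C_1\|p\|^2}{\|y\|}.
$$

After division by $y_{n+1}$ this is (3), so $x\in F_\alpha$. Therefore $\rho(\bar A,\bar b)\ge C_1\|p\|^2/\|p+\epsilon\hat x_0\|$, which tends to $C_1\|p\|$ as $\epsilon\to0$. ∎

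If $p=(z,s)\in\mathbb R^n\times\mathbb R$, the solution constructed in the proof is

$$
x=\frac{\epsilon x_0-z}{s+\epsilon}.\tag{5}
$$

For any given $\alpha\in[0,C_1\|p\|)$, it belongs to $F_\alpha$ once $\epsilon$ is small enough. When $s>0$, the proof also works with $\epsilon=0$, and $-z/s$ is robust feasible at the radius $C_1\|p\|$ itself. The next example shows why $\epsilon$ is needed when $s=0$.

**Example 3.1 (A radius that is not attained).** Take $m=n=1$, $K=\mathbb R_+$, $\mathcal B=\{1\}$ and the nominal constraint $x\le0$. Then $E=\{1\}\times\mathbb R_+$, $p=(1,0)$ and $C_1=C_2=1$, so the RRF is $1$. By (3),

$$
F_\alpha=\big\{x:-x\ge\alpha\sqrt{x^2+1}\big\},
$$

which is empty for $\alpha=1$. With $x_0=0$, formula (5) gives $x=-1/\epsilon$, which lies in $F_\alpha$ for $\alpha=1/\sqrt{1+\epsilon^2}$.

The LP formula of [7] is a special case of the theorem.

**Corollary 3.1 (Exact formula for uncertain LPs).** *If $K=\mathbb R^m_+$ and $\Delta_m$ is the unit simplex, then $\rho(\bar A,\bar b)=\operatorname{dist}(0_{n+1},E(\bar A,\bar b,\Delta_m))$.*

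*Proof.* The simplex is a compact base of $K^*=\mathbb R^m_+$ on which $\|\lambda\|_1=1$. So $C_1=C_2=1$. ∎

## 4 Exact Formula for Radius of Robust Feasibility

The gap between the two bounds comes only from (4). It disappears if the multipliers are normalized before their convex hull is taken.

**Corollary 4.1 (Exact formula for uncertain conic programs).** *Let $S=\{\lambda\in K^*:\|\lambda\|_1=1\}$ and $\mathcal B_1=\operatorname{conv}S$. Then $\mathcal B_1$ is a compact base of $K^*$ in the sense of Section 2, and*

$$
\rho(\bar A,\bar b)=\operatorname{dist}\big(0_{n+1},E(\bar A,\bar b,\mathcal B_1)\big).
$$

*Proof.* The set $\mathcal B_1$ is compact and convex, and $K^*=\mathbb R_+\mathcal B_1$. For $k\in\operatorname{int}K$, the function $\lambda\mapsto\lambda^Tk$ is positive on $S$, hence on $\mathcal B_1$. So $0_m\notin\mathcal B_1$. This base has $C_1=1$, and Theorem 3.1 gives "$\ge$".

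Conversely, let $x\in F_\alpha$. By (3), the inequality $\lambda^TM\hat x\ge\alpha\|\hat x\|$ holds for all $\lambda\in S$. It is linear in $\lambda$, so it holds on $\mathcal B_1$. Every $q\in E(\bar A,\bar b,\mathcal B_1)$ therefore satisfies $q^T\hat x\ge\alpha\|\hat x\|$, and hence $\|q\|\ge\alpha$. ∎

**Example 4.1 (A second-order cone).** As in [5, Example 3.1], let $K=K^*=\{v\in\mathbb R^2:v_2\ge|v_1|\}$ and $\bar Ax+\bar b=(2x,-x-3)$.

For $\mathcal B=[-1,1]\times\{1\}$, one has $E=[-3,1]\times[3,\infty)$, $p=(0,3)$, $C_1=\frac12$ and $C_2=1$. Theorem 3.1 places the RRF in $[\frac32,3]$, and (5) with $\epsilon=0$ gives $0\in F_{3/2}$.

The base $\mathcal B_1$ is the triangle with vertices $(\pm\frac12,\frac12)$ and $(0,1)$. Its image under $M^T$ has vertices $(\frac12,\frac32)$, $(-\frac32,\frac32)$ and $(-1,3)$. The nearest point of the corresponding epigraphical set is $(0,\frac32)$. So the RRF equals $\frac32$, in agreement with [5].

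## 5 Conclusions

Both bounds of [5] follow from the worst-case inequality (3) and the nearest point of the epigraphical set. No Slater condition or attainment of the radius is required. The nearest point is the one computed by the conic programs of [5], so those programs, together with a nominal solution, also yield robust feasible solutions through (5).

Corollary 4.1 removes the gap between the bounds, but it does not by itself give an efficient algorithm. That depends on having a tractable description of $\mathcal B_1$ for the cone at hand.
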